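# Monotonicity of Principal Subspaces at Every Rank, a Correlation Inequality for Orbital Integrals, and Eigenvalue-Gap Domination for Non-Gaussian Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the top-$k$ eigenspace of a $d\times d$ covariance matrix, from a Gaussian sample or from the output of the Gaussian mechanism, and ask how the true error depends on the spectrum. We prove that, for every rank, dimension and sample size $n\ge k$, the mean squared Frobenius error of principal component analysis is nonincreasing in each of the $d-1$ ratios of consecutive population eigenvalues. The main new tool is a correlation inequality for the Harish-Chandra–Itzykson–Zuber measure on the orthogonal and unitary groups.

For the Gaussian mechanism we prove a stochastic ordering. It gives monotonicity in every eigenvalue gap for a family of nonlinear losses and, up to a dimension-free additive term, for the tails of the Frobenius error.

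Finally, we show that the Gaussian ensembles have the smallest eigenvalue gaps among all random Hermitian matrices whose log-density obeys a one-sided Hessian bound. This holds jointly for all gaps, with no assumption of independence, invariance or finite moments.

## 1 Introduction

Given a Hermitian matrix $M$ with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, let $P_k$ be the projection onto its top $k$ eigenvectors. Suppose that we see only a noisy version of $M$, and estimate $P_k$ by the corresponding projection $\hat P_k$ of the noisy matrix. Two kinds of noise are basic. In principal component analysis (PCA), the noisy matrix is the covariance of a sample from $N(0,M)$. In differential privacy, it is the output of the Gaussian mechanism, which adds a Gaussian random matrix to $M$ [DTTZ].

Much work relates the error $\|\hat P_k-P_k\|$ to the spectrum. The Davis–Kahan theorem [DK] uses the $k$th gap alone. Mangoubi and Vishnoi [MV, Theorem 5.1] use all the gaps: for Gaussian noise of variance $T$, they bound the mean squared Frobenius error by
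$$\tilde O\Big(T\sum_{i\le k<j}(\sigma_i-\sigma_j)^{-2}\Big)$$
when the $k$th gap is at least of order $\sqrt{Td}$. Spectral-norm bounds for the associated low-rank approximation appear in [TVV]. For samples, there are upper and lower bounds up to constants [CMW, VL, Wa], expansions for well-separated eigenvalues [KL], and limits for spiked spectra [Pa, BN].

These results suggest that a more spread-out spectrum makes eigenspaces easier to recover. However, bounds and limits do not compare the errors of two given matrices. For a fixed noise matrix the principle is false: widening a gap far from the $k$th can turn a nearly perfect estimate into an orthogonal one (Section 4). The published exact comparison theorems that we know of concern eigenvalues [AD, Sn, Ma] or their gaps [Ts, MV].

This raises the following question. *Does widening any one gap of the spectrum improve the recovery of the principal subspaces of all ranks?*

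**Our contributions.** We show that it does, for both kinds of noise and for both real and complex matrices. The results have no unspecified constants and need no lower bound on any gap.

For samples, the relevant gaps are the ratios $\sigma_i/\sigma_{i+1}$, and the mean squared error decreases in each of them (Theorem 2.1). For the Gaussian mechanism we compare distributions, and not only means (Theorem 2.2). These comparisons transfer results about simple spectra to arbitrary ones. For example, the formulas for spiked models become sharp upper bounds for all matrices with a given $k$th gap (Corollary 2.4).

Our main technical contribution is Theorem 2.5, a Chebyshev-type inequality for the off-diagonal entries of matrices conjugated by a Harish-Chandra–Itzykson–Zuber (HCIZ) rotation.

Our starting point is the eigenvalue-gap comparison lemma of [MV, Section 4]. It implies that adding a deterministic matrix to a Gaussian ensemble widens all of its gaps. Theorem 2.6 extends this conclusion to a large class of non-Gaussian perturbations with dependent entries.

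## 2 Main results

Let $\beta=1$ in the real case and $\beta=2$ in the complex case, and let $\mathcal K$ be $O(d)$ or $U(d)$ accordingly. Put
$$\mathcal W_d=\{x\in\mathbb R^d:x_1\ge\dots\ge x_d\}.$$
We identify a vector with the diagonal matrix that it defines.

Let $G(t)$ be the Hermitian Brownian motion whose density at time $t$ is proportional to $\exp(-\beta\|H\|_F^2/4t)$. Thus $G(T)$ is a GOE or GUE matrix with $\mathbb E|G_{ij}(T)|^2=T$ for $i\neq j$.

Both noise models are equivariant under $\mathcal K$. We therefore take $M=\sigma\in\mathcal W_d$, so that $P_k$ projects onto the first $k$ coordinates. If $\phi_1,\dots,\phi_k$ are the principal angles between the ranges of $P_k$ and $\hat P_k$, then
$$\|\hat P_k-P_k\|_F^2=2k-2\operatorname{tr}(P_k\hat P_k)=2\sum_{r=1}^k\sin^2\phi_r. \tag{1}$$

### 2.1 Principal subspaces of sample covariance matrices

Let $X$ be a $d\times n$ matrix with independent real or complex $N(0,\sigma)$ columns. Let $\hat P_m$ project onto the top $m$ eigenvectors of $XX^*$.

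**Theorem 2.1 (Monotonicity of PCA at every rank).** *Let $\sigma,\sigma'\in\mathcal W_d$ have positive entries, and suppose that*
$$\sigma'_i/\sigma'_{i+1}\ \ge\ \sigma_i/\sigma_{i+1}\qquad\text{for all }1\le i<d.$$
*Then, for all $n\ge1$, $1\le k<d$ and $1\le m\le\min(n,d-1)$,*
$$\mathbb E_{\sigma'}\operatorname{tr}(P_k\hat P_m)\ \ge\ \mathbb E_{\sigma}\operatorname{tr}(P_k\hat P_m).$$
*In particular, $\mathbb E_{\sigma'}\|\hat P_k-P_k\|_F^2\le\mathbb E_\sigma\|\hat P_k-P_k\|_F^2$ whenever $k\le n$.*

The proof appears in Section 7. The theorem allows $n<d$. It also allows the widened ratio, the target rank $k$ and the fitted rank $m$ to lie anywhere in the spectrum.

### 2.2 Subspace recovery by the Gaussian mechanism

Now let $\hat P_m$ project onto the top $m$ eigenvectors of $\sigma+G(T)$. For $T$ of order $\varepsilon^{-2}\log(1/\delta)$, this is the $(\varepsilon,\delta)$-private subspace estimator studied in [DTTZ] and [MV].

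Let $\Omega_m$ be the family of $m$-element subsets of $[d]$. Write $I\preceq J$ if, for each $r$, the $r$th smallest element of $I$ is at most that of $J$. Call $\varphi:\Omega_m\to\mathbb R$ *ordered* if $I\preceq J$ implies $\varphi(I)\ge\varphi(J)$.

By the Cauchy–Binet formula, the principal minors $\det(\hat P_m)_{I,I}$, $I\in\Omega_m$, form a probability distribution. This is volume sampling [DRVW]. It records which eigenvectors of $M$ make up the estimated subspace.

**Theorem 2.2 (Stochastic ordering for the Gaussian mechanism).** *Let $\sigma,\sigma'\in\mathcal W_d$ satisfy $\sigma'_i-\sigma'_{i+1}\ge\sigma_i-\sigma_{i+1}$ for all $i$. For every $T>0$, every $1\le m<d$ and every ordered $\varphi$,*
$$\mathbb E_{\sigma'}\sum_{I\in\Omega_m}\varphi(I)\det(\hat P_m)_{I,I}\ \ge\ \mathbb E_{\sigma}\sum_{I\in\Omega_m}\varphi(I)\det(\hat P_m)_{I,I}.$$

**Corollary 2.3 (Nonlinear losses and tails).** *Under the same hypotheses, let $1\le k<d$.*

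1. *If $L:[0,1]^k\to\mathbb R$ is symmetric, and is affine and nondecreasing in each variable, then*
$$\mathbb E_{\sigma'}L(\sin^2\phi_1,\dots,\sin^2\phi_k)\le\mathbb E_{\sigma}L(\sin^2\phi_1,\dots,\sin^2\phi_k).$$
2. *For all $r,x\ge0$,*
$$\mathbb P_{\sigma'}\big(\|\hat P_k-P_k\|_F\ge r+x\big)\le\mathbb P_\sigma\big(\|\hat P_k-P_k\|_F\ge r\big)+2e^{-x^2/8}.$$

The proofs appear in Section 8. Part 1 covers the squared Frobenius loss, the Binet–Cauchy loss $1-\prod_r\cos^2\phi_r$, and all elementary symmetric functions of the squared sines. In part 2 the slack $x$ is independent of $k$, $d$ and the spectra, while the error can be as large as $\sqrt{2k}$.

### 2.3 Transferring results from spiked spectra

**Corollary 2.4 (Sharp bounds from the $k$th gap).** *For samples with $n\ge k$, the maximum of $\mathbb E\|\hat P_k-P_k\|_F^2$ subject to $\sigma_k/\sigma_{k+1}\ge\rho>1$ is attained at $\sigma=I+(\rho-1)P_k$. If $k,\rho$ are fixed and $n\to\infty$ with $d/n\to y\in(0,\infty)$, this maximum tends to*
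$$2k\min\Big\{1,\ \frac{y\rho}{(\rho-1)(\rho-1+y)}\Big\}.$$
*For the Gaussian mechanism, the maximum subject to $\sigma_k-\sigma_{k+1}\ge h\sqrt{Td}$ is attained at $\sigma=h\sqrt{Td}\,P_k$. If $k$ and $h>0$ are fixed and $d\to\infty$, it tends to $2k\min\{1,h^{-2}\}$.*

The proof appears in Section 9. The two limits are known for the spiked spectra themselves [Pa, BN]. The corollary shows that no other spectrum does worse, even at or below the phase transition.

### 2.4 A correlation inequality for orbital integrals

For $\theta,\lambda\in\mathbb R^d$, the HCIZ measure $\mathbb H_{\theta,\lambda}$ is the probability measure on $\mathcal K$ whose density with respect to Haar measure is proportional to $\exp\operatorname{tr}(\theta U\lambda U^*)$.

**Theorem 2.5 (Correlation inequality for the HCIZ measure).** *Let $\theta,\lambda,a,b\in\mathcal W_d$ and $U\sim\mathbb H_{\theta,\lambda}$. For all $i\ne j$,*
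$$\mathbb E\,\operatorname{Re}\big[(U^*aU)_{ij}\,(U^*bU)_{ji}\big]\ \ge\ 0.$$

The proof appears in Section 6. For fixed $U$ and $i$, the sum of these products over $j\ne i$ is the covariance of $a$ and $b$ under the weights $(|U_{ri}|^2)_r$. It is nonnegative by Chebyshev's sum inequality, but individual terms can be negative. The theorem says that every term has nonnegative mean, at every coupling strength. It includes the orthogonal group, where the determinantal HCIZ formula is unavailable.

### 2.5 Eigenvalue gaps under non-Gaussian perturbations

For a Hermitian matrix $H$, let $g_i(H)$ be the difference between its $i$th and $(i+1)$st largest eigenvalues.

**Theorem 2.6 (The Gaussian ensembles have the smallest gaps).** *Let $N$ be a random real symmetric or complex Hermitian matrix with a positive density $e^{-F}$. Suppose that*
$$H\mapsto\frac{\beta}{4T}\|H\|_F^2-F(H)\quad\text{is convex}.$$
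*For every deterministic $M$ of the same symmetry class, there is a coupling of $N$ and $G(T)$ such that, almost surely,*
$$g_i(M+N)\ge g_i(G(T))\qquad\text{for all }1\le i<d.$$

The proof appears in Section 10. The hypothesis is a one-sided Hessian bound of the kind in Caffarelli's contraction theorem [Ca]. For independent real entries with densities $e^{-V_{ij}}$, it holds if $V_{ij}''\le1/T$ off the diagonal and $V_{ii}''\le 1/(2T)$. For example, standard Cauchy entries qualify with $T=1/4$. They have no Gaussian convolution factor, so the lemma of [MV] does not apply to them.

Earlier non-Gaussian gap estimates, such as [ESY, NTV], assume independent entries and bound particular events. Theorem 2.6 compares the joint laws of all the gaps, and is attained by $N=G(T)$, $M=0$. Hence the tail bound of [MV, Section 2.3] holds verbatim for $M+N$, and the smallest-gap laws of [BB, FTW] become one-sided bounds.

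**Remark 2.7 (What is not proved).** We do not prove an exact stochastic ordering of the Frobenius or spectral error at general rank. For samples, our result concerns expectations only.

## 3 Preliminaries

### 3.1 Dyson Brownian motion

We use the following result, with time rescaled.

**Lemma 3.1 (Eigenvalue and eigenvector flow; [BY, Theorem 2.3]).** *Let $\sigma\in\mathcal W_d$ have distinct entries, and let $\tilde G$ be a copy of $G$. The system*
$$d\gamma_i=d\tilde G_{ii}+\sum_{j\ne i}\frac{dt}{\gamma_i-\gamma_j},\qquad du_i=\sum_{j\ne i}\frac{d\tilde G_{ij}}{\gamma_i-\gamma_j}u_j-\frac12\sum_{j\ne i}\frac{dt}{(\gamma_i-\gamma_j)^2}u_i,$$
*with $\gamma(0)=\sigma$ and $U(0)=[u_1(0),\dots,u_d(0)]=I$, has a unique strong solution, as does its first equation alone. Almost surely, the $\gamma_i$ never collide and $U(t)\in\mathcal K$. The process $U(t)\gamma(t)U(t)^*$ has the law of $\sigma+G(t)$.*

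Let $\zeta$ range over $\{1\}$ if $\beta=1$, and over $\{1,\sqrt{-1}\}$ if $\beta=2$. Let $U^{ij,\zeta}(s)$ be $U$ with its columns $u_i,u_j$ replaced by
$$u_i\cos s+\zeta u_j\sin s,\qquad u_j\cos s-\bar\zeta u_i\sin s,$$
and define
$$\mathcal L_{ij}f(U)=\mathcal L_{ji}f(U)=\frac1{2\beta}\sum_\zeta\frac{d^2}{ds^2}\Big|_{s=0}f\big(U^{ij,\zeta}(s)\big).$$

The path $\gamma$ is a function of the diagonal of $\tilde G$, which is independent of the off-diagonal entries. Write $\langle f\rangle_t=\mathbb E[f(U(t))\mid\gamma]$ for the expectation given this whole path. For smooth $f$, Itô's formula gives
$$\frac{d}{dt}\langle f\rangle_t=\sum_{i<j}c_{ij}(t)\,\langle\mathcal L_{ij}f\rangle_t,\qquad c_{ij}=\frac1{(\gamma_i-\gamma_j)^2}. \tag{2}$$

Let $H$ be a Hermitian matrix that does not depend on $u_i,u_j$. The rotation above sends $u_i^*Hu_i$ to
$$u_i^*Hu_i\cos^2s+u_j^*Hu_j\sin^2s+\operatorname{Re}(\zeta\,u_i^*Hu_j)\sin2s. \tag{3}$$
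Therefore
$$\mathcal L_{ij}(u_i^*Hu_i)=u_j^*Hu_j-u_i^*Hu_i. \tag{4}$$

### 3.2 Eigenvectors conditioned on eigenvalues

**Lemma 3.2.** *Suppose that the law of a Hermitian matrix $Y$ has density proportional to $e^{\operatorname{tr}(\theta Y)}$ with respect to a conjugation-invariant probability law. Let $\lambda\in\mathcal W_d$ be the spectrum of $Y$, and choose $U$ uniformly among the elements of $\mathcal K$ with $Y=U\lambda U^*$. Given $\lambda$, the law of $U$ is $\mathbb H_{\theta,\lambda}$.*

*Proof.* Under the invariant law, $U$ is Haar distributed and independent of $\lambda$. Now multiply by the density $e^{\operatorname{tr}(\theta U\lambda U^*)}$. ∎

### 3.3 Cooperative differential equations

**Lemma 3.3.** *Let $\dot x=C(t)x+z(t)$ on $[0,T]$, with $C$ and $z$ continuous. If $x(0)$, $z$ and the off-diagonal entries of $C$ are nonnegative, then $x(t)\ge0$ entrywise.*

*Proof.* For large $\kappa$, the function $e^{\kappa t}x$ solves a system of the same form with entrywise nonnegative matrix $C+\kappa I$. All of its Picard iterates are nonnegative. ∎

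## 4 Overview of proofs

**Deterministic perturbation bounds.** Take $M=\operatorname{diag}(1,0,-\tau)$, and let $E$ have entries $E_{13}=E_{31}=1$, $E_{22}=1.1$, and zeros elsewhere. For $\tau=8$, the top eigenvector of $M+E$ is close to $e_1$. For $\tau=9$, it equals $e_2$. Widening the second gap has removed the repulsion that kept the correct eigenvector on top. A proof must therefore use the distribution of the noise.

**The Gaussian mechanism.** Given the eigenvalue path, the mean squared minors of $U(t)$ evolve as an exclusion process with rates $c_{ij}$. These rates decrease with distance, which makes the process preserve ordered functions. Under the coupling of [MV], wider initial gaps give smaller rates at all times. Smaller rates then keep the particles closer to the top of the spectrum, by an argument in the spirit of the censoring inequality of [PW].

**Sample covariance matrices.** Here the noise is multiplicative and the coupling does not apply. Instead, we differentiate along $\sigma\mapsto e^{sb}\sigma$. The derivative of $\operatorname{tr}(a\hat P_m)$ is a positive combination of the products in Theorem 2.5, with coefficients that depend only on the sample eigenvalues. Given those eigenvalues, the eigenvectors have an HCIZ law. The same conditional law arises from Dyson Brownian motion, so we may prove Theorem 2.5 there.

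**The correlation inequality.** The products in Theorem 2.5 do not obey a closed equation, but two combinations of them with diagonal entries do. These are the two-particle flows of [BYY] and [Be], and Benigni [Be] combined them to isolate the off-diagonal term.

We compare each flow with a pair of independent walks, following Liggett's argument for exclusion [Li, Chapter VIII] and its counterpart for inclusion [GRV]. Those arguments rely on positive definite test functions. Ours are not positive definite, and order preservation supplies the sign instead.

**Non-Gaussian perturbations.** Averaging the likelihood ratio over conjugations gives a convex invariant function. The gradient of such a function widens every gap. A Gaussian covariance identity then reduces Theorem 2.6 to the gap comparison lemma.

## 5 Order preservation

Call continuous, symmetric, nonnegative rates $c_{ij}(t)$ *admissible* if $c_{ij}\ge c_{i'j'}$ whenever $i'\le i<j\le j'$. The rates in (2) are admissible.

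Let $J^{ij}$ be the image of a set $J$ under the transposition of $i$ and $j$. Define
$$(\mathcal E_tf)(J)=\sum_{i<j}c_{ij}(t)\big(f(J^{ij})-f(J)\big),\qquad J\in\Omega_m.$$

**Lemma 5.1 (Order preservation).** *If the rates are admissible, $\dot f_t=\mathcal E_tf_t$ and $f_0$ is ordered, then $f_t$ is ordered for all $t\ge 0$.*

*Proof.* For $r\in J$ with $r+1\in[d]\setminus J$, put
$$D(J,r)=f(J)-f(J^{r,r+1}).$$
If $I\preceq J$ and $I\ne J$, the largest element of $I$ that differs from its counterpart in $J$ can be increased by one. Repeating this step leads from $I$ to $J$. Thus $f(I)-f(J)$ is a sum of variables $D$, and it suffices to show that $D\ge0$.

Fix $(J,r)$ and write $D=D(J,r)$. We list the contributions to $\dot D$.

- The pair $\{r,r+1\}$ contributes $-2c_{r,r+1}D$.
- A pair $\{i,j\}$ disjoint from $\{r,r+1\}$ contributes $c_{ij}(D(J^{ij},r)-D)$.
- For $s\notin J\cup\{r+1\}$, the pairs $\{r,s\}$ and $\{r+1,s\}$ together contribute
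$$-c_{r+1,s}D+(c_{rs}-c_{r+1,s})\big(f(J^{rs})-f(J)\big).$$
- For $s\in J\setminus\{r\}$, they together contribute
$$-c_{rs}D+(c_{rs}-c_{r+1,s})\big(f(J)-f(J^{r+1,s})\big).$$

Consider the last two cases. If $s<r$, then $c_{rs}\ge c_{r+1,s}$, and we have $J^{rs}\preceq J$ and $J\preceq J^{r+1,s}$ respectively. If $s>r+1$, all three inequalities are reversed. Either way, the last product is a nonnegative combination of variables $D$.

Hence the variables $D$ solve a linear system with nonnegative off-diagonal coefficients, and Lemma 3.3 applies. ∎

For $m=1$, the lemma says that the equation $\dot p_i=\sum_{j\ne i}c_{ij}(p_j-p_i)$ preserves $\mathcal W_d$. This gives a short proof of the gap comparison lemma, which we include for completeness.

**Lemma 5.2 (Gap comparison [MV]).** *Let $\gamma,\gamma'$ solve the eigenvalue equation with the same noise, each starting from distinct entries. If $\gamma'(0)-\gamma(0)\in\mathcal W_d$, then $\gamma'(t)-\gamma(t)\in\mathcal W_d$ for all $t$.*

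*Proof.* The difference $\delta=\gamma'-\gamma$ satisfies
$$\dot\delta_i=\sum_{j\ne i}\frac{\delta_j-\delta_i}{(\gamma_i-\gamma_j)(\gamma'_i-\gamma'_j)},$$
and these rates are admissible. ∎

## 6 Orbital integrals: Proof of Theorem 2.5

Put $A=U^*aU$, $B=U^*bU$ and $\alpha=2/\beta$. Define the symmetric arrays
$$R_{ij}=\operatorname{Re}(A_{ij}B_{ji})\quad(i\neq j),\qquad V_{ij}=\tfrac12(A_{ii}B_{jj}+A_{jj}B_{ii})\quad(\text{all }i,j).$$

**Step 1. The action of the generator.** We claim that, for distinct $i,j,r$,
$$\mathcal L_{ij}V_{ir}=V_{jr}-V_{ir},\qquad\mathcal L_{ij}R_{ir}=R_{jr}-R_{ir}, \tag{5}$$
$$\mathcal L_{ij}V_{ii}=2(V_{ij}+\alpha R_{ij}-V_{ii}), \tag{6}$$
$$\mathcal L_{ij}V_{ij}=\mathcal L_{ij}R_{ij}=V_{ii}+V_{jj}-2V_{ij}-2\alpha R_{ij}. \tag{7}$$
Entries with no index in $\{i,j\}$ are annihilated by $\mathcal L_{ij}$.

Each expression is a symmetric bilinear form in $(a,b)\in\mathbb R^d\times\mathbb R^d$, so we may check the identities for $a=b$. Then $V_{ir}=A_{ii}A_{rr}$ and $R_{ir}=u_i^*(au_ru_r^*a)u_i$, and (5) follows from (4).

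By (3), and since $\sum_\zeta(\operatorname{Re}\zeta A_{ij})^2=|A_{ij}|^2$,
$$\mathcal L_{ij}A_{ii}^2=2A_{ii}(A_{jj}-A_{ii})+\frac4\beta|A_{ij}|^2.$$
This is (6).

The rotation preserves the trace and determinant of the $\{i,j\}$ block of $A$. Hence $\mathcal L_{ij}$ annihilates $V_{ii}+V_{jj}+2V_{ij}$ and $V_{ij}-R_{ij}$. Together with (6), this proves (7).

**Step 2. Two independent walks.** Suppose that $\theta$ has distinct entries, and run the flow of Lemma 3.1 from $\gamma(0)=\theta$. Put $p_i=\langle A_{ii}\rangle_t$ and $q_i=\langle B_{ii}\rangle_t$.

By (2) and (4), both $p$ and $q$ solve the equation of Lemma 5.1 with $m=1$. They start from $a$ and $b$, so they stay in $\mathcal W_d$. Consequently,
$$\eta_{ij}:=(p_i-p_j)(q_i-q_j)\ge0. \tag{8}$$

For a symmetric array $Z$ and $i\ne j$, write
$$(\mathcal TZ)_{ij}=\sum_{r\ne i,j}\big[c_{ir}(Z_{rj}-Z_{ij})+c_{jr}(Z_{ir}-Z_{ij})\big].$$
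Let $W_{ij}=\frac12(p_iq_j+p_jq_i)$. Then $W_{ii}+W_{jj}-2W_{ij}=\eta_{ij}$, and the product rule gives
$$\dot W_{ij}=(\mathcal TW)_{ij}+c_{ij}\eta_{ij}\quad(i\ne j),\qquad\dot W_{ii}=2\sum_{j\ne i}c_{ij}(W_{ij}-W_{ii}). \tag{9}$$

**Step 3. Comparison with exclusion.** For $i\ne j$, put
$$Z^-_{ij}=W_{ij}-\langle V_{ij}-R_{ij}\rangle_t.$$
Since $U(0)=I$, this vanishes at $t=0$. By (2), (5), (7) and (9),
$$\dot Z^-_{ij}=(\mathcal TZ^-)_{ij}+c_{ij}\eta_{ij}.$$
Lemma 3.3 and (8) give $Z^-\ge0$.

**Step 4. Comparison with inclusion.** Put
$$Z^+_{ij}=\langle V_{ij}+\alpha R_{ij}\rangle_t-W_{ij}\quad(i\ne j),\qquad Z^+_{ii}=\langle V_{ii}\rangle_t-W_{ii}.$$
These also vanish at $t=0$. By (2), (5)–(7) and (9),
$$\dot Z^+_{ij}=(\mathcal TZ^+)_{ij}+(1+\alpha)c_{ij}\big(Z^+_{ii}+Z^+_{jj}-2Z^+_{ij}\big)+\alpha c_{ij}\eta_{ij},$$
$$\dot Z^+_{ii}=2\sum_{j\ne i}c_{ij}\big(Z^+_{ij}-Z^+_{ii}\big).$$
Lemma 3.3 and (8) give $Z^+\ge0$.

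**Step 5. Completing the proof.** Adding the two inequalities yields
$$(1+\alpha)\langle R_{ij}\rangle_t=Z^+_{ij}+Z^-_{ij}\ge0.$$
Hence $\mathbb E[R_{ij}(U(t))\mid\gamma(t)]\ge0$.

At $t=\beta/2$, the law of $\theta+G(t)$ has density proportional to $e^{\operatorname{tr}(\theta Y)}$ with respect to that of $G(t)$. Its spectrum is almost surely simple, and $R_{ij}$ does not depend on the signs or phases of the eigenvectors. By Lemma 3.2, the conditional expectation above is the mean of $R_{ij}$ under $\mathbb H_{\theta,\gamma(t)}$.

The law of $\gamma(t)$ has support $\mathcal W_d$, and the mean of $R_{ij}$ under $\mathbb H_{\theta,\lambda}$ is continuous in $(\theta,\lambda)$. The inequality therefore holds for all $\theta,\lambda\in\mathcal W_d$, including those with repeated entries. ∎

## 7 Sample covariance matrices: Proof of Theorem 2.1

Put $a=P_k$ and $b_i=\log(\sigma_i'/\sigma_i)$. The hypothesis says that $b\in\mathcal W_d$. For $s\in[0,1]$, let
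$$X_s=e^{sb/2}X,\qquad S_s=X_sX_s^*.$$
The columns of $X_s$ have covariance $\sigma(s)=e^{sb}\sigma\in\mathcal W_d$, which interpolates between $\sigma$ and $\sigma'$. Write $S_s=U\ell U^*$ with $\ell\in\mathcal W_d$, choosing $U$ as in Lemma 3.2.

**Step 1. The projection is smooth along the path.** Let $\mathcal N$ be the semialgebraic set of $d\times n$ matrices for which $\ell_m=\ell_{m+1}$. A matrix in $\mathcal N$ either has a repeated nonzero singular value or has rank less than $m$. These conditions have real codimensions $\beta+1$ and $\beta(d-m+1)(n-m+1)$, both at least $2$.

Thus the image of $\mathcal N\times[0,1]$ under the smooth map $(Y,s)\mapsto e^{-sb/2}Y$ has Lebesgue measure zero. Almost surely, $\ell_m>\ell_{m+1}$ for all $s\in[0,1]$, and $\hat P_m$ is smooth in $s$.

**Step 2. The derivative.** Since $\frac{d}{ds}S_s=\frac12(bS_s+S_sb)$,
$$u_j^*\frac{dS_s}{ds}u_i=\frac{\ell_i+\ell_j}{2}B_{ji}.$$
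The first-order formula for a spectral projection gives, in the notation of Section 6,
$$\frac{d}{ds}\operatorname{tr}(a\hat P_m)=\sum_{i\le m<j}\frac{\ell_i+\ell_j}{\ell_i-\ell_j}\,R_{ij}. \tag{10}$$

**Step 3. Integrability.** The $R_{ij}$ are bounded. Uniformly in $s$, the density of $X_s$ is at most a constant times that of a matrix with $N(0,\tau I)$ columns, where $\tau=\max(\sigma_1,\sigma_1')$.

For such a matrix, the nonzero eigenvalues have density proportional to
$$\prod_{i<j}|\ell_i-\ell_j|^\beta\prod_i\ell_i^{\beta(|n-d|+1)/2-1}e^{-\beta\ell_i/2\tau}.$$
The first product cancels the denominator in (10) when $\ell_j>0$. When $\ell_j=0$, the coefficient in (10) equals $1$. So (10) is integrable, uniformly in $s$.

**Step 4. Completing the proof.** With respect to its law under identity covariance, $S_s$ has density proportional to $e^{\operatorname{tr}(\theta S)}$, where
$$\theta=\tfrac\beta2\big(I-\sigma(s)^{-1}\big)\in\mathcal W_d.$$
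This follows by comparing the densities of $X_s$, so it holds also when $n<d$.

By Lemma 3.2, the law of $U$ given $\ell$ is $\mathbb H_{\theta,\ell}$. Theorem 2.5 gives $\mathbb E[R_{ij}\mid\ell]\ge0$, so (10) has nonnegative expectation. Integrate over $s\in[0,1]$ and apply Fubini's theorem. The statement about the Frobenius error follows from (1). ∎

## 8 The Gaussian mechanism: Proofs of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* The law of $\sigma+G(T)$ is continuous in $\sigma$ in total variation. After adding a small multiple of $(d,\dots,1)$ to both spectra, we may therefore assume that their entries are distinct.

Run Lemma 3.1 from $\sigma$ and from $\sigma'$ with the same noise, and mark the objects of the second flow with primes. By Lemma 5.2,
$$c'_{ij}(t)\le c_{ij}(t)\qquad\text{for all }i<j\text{ and all }t. \tag{11}$$

Define
$$f_t(J)=\Big\langle\sum_{I\in\Omega_m}\varphi(I)\,|\det U_{I,J}|^2\Big\rangle_t.$$
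If $J$ contains both or neither of $i,j$, rotating $u_i,u_j$ preserves $|\det U_{I,J}|^2$. If it contains $i$ but not $j$, this quantity is a Hermitian form in $u_i$, and (4) applies. Hence $\dot f_t=\mathcal E_tf_t$ and $f_0=\varphi$. By Lemma 5.1, $f_t$ is ordered.

Let $h_t$ solve the backward equation $\dot h_t=-\mathcal E'_th_t$, with $h_T$ the indicator of the set $[m]$. This indicator is ordered. By Lemma 5.1 in reversed time, so is every $h_t$.

Write $(\cdot,\cdot)$ for the standard inner product on $\mathbb R^{\Omega_m}$. The operators $\mathcal E_t$ and $\mathcal E_t'$ are symmetric. Thus $(h_t,f'_t)$ is constant, while
$$\frac{d}{dt}(h_t,f_t)=-\sum_{i<j}(c_{ij}-c'_{ij})\sum_{J:\ i\in J,\ j\notin J}\big(h_t(J)-h_t(J^{ij})\big)\big(f_t(J)-f_t(J^{ij})\big).$$
Every $J$ in the inner sum satisfies $J\preceq J^{ij}$. By (11), the derivative is nonpositive. Therefore
$$f_T([m])\le(h_0,\varphi)=f'_T([m]).$$
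Take expectations and use $|\det U(T)_{I,[m]}|^2=\det(\hat P_m)_{I,I}$. ∎

*Proof of Corollary 2.3.* Given $\hat P_k$, draw $I\in\Omega_k$ by volume sampling and put $\xi=|I\setminus[k]|$. If the columns of $Q$ are an orthonormal basis of the range of $\hat P_k$, the Cauchy–Binet formula gives
$$\mathbb E[z^\xi\mid\hat P_k]=\det\big(Q^*(P_k+zP_k^\perp)Q\big)=\prod_{r=1}^k(\cos^2\phi_r+z\sin^2\phi_r),$$
where $P_k^\perp$ is the complementary projection. So $\xi$ is conditionally a sum of independent Bernoulli variables with means $\sin^2\phi_r$.

The function $I\mapsto|I\setminus[k]|$ is nondecreasing for $\preceq$. By Theorem 2.2, $\xi$ is stochastically smaller under $\sigma'$ than under $\sigma$.

For part 1, the restriction of $L$ to $\{0,1\}^k$ is a nondecreasing function $\psi$ of the coordinate sum. Since $L$ is affine in each variable,
$$L(\sin^2\phi_1,\dots,\sin^2\phi_k)=\mathbb E[\psi(\xi)\mid\hat P_k],$$
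and the claim follows.

For part 2, put $\mu=\sum_r\sin^2\phi_r$. Chernoff's bound and the inequality $v\log(v/\mu)-v+\mu\ge(\sqrt v-\sqrt\mu)^2$ show that each of the events $\sqrt\xi\ge\sqrt\mu+w$ and $\sqrt\xi\le\sqrt\mu-w$ has probability at most $e^{-w^2}$. Hence, for $v,w\ge0$,
$$\begin{aligned}\mathbb P_{\sigma'}(\sqrt\mu\ge v+2w)&\le\mathbb P_{\sigma'}(\sqrt\xi\ge v+w)+e^{-w^2}\\&\le\mathbb P_{\sigma}(\sqrt\xi\ge v+w)+e^{-w^2}\\&\le\mathbb P_\sigma(\sqrt\mu\ge v)+2e^{-w^2}.\end{aligned}$$
Take $v=r/\sqrt2$ and $w=x/\sqrt8$, and use (1). ∎

## 9 Spiked spectra: Proof of Corollary 2.4

Among the spectra allowed in each statement, the stated one has the smallest possible ratio, or gap, at every index. It is therefore a maximizer, by Theorem 2.1 and Corollary 2.3. We derive the limits from the known limits of the eigenvalues.

For samples, write $\rho=e^s$ and $X=\sigma^{1/2}Z$, with $Z$ a standard Gaussian matrix. Put $F_n(s)=\sum_{i\le k}\log(\ell_i/n)$. We have
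$$\prod_{i\le k}\ell_i=\max_{Q}\sum_{I\in\Omega_k}e^{s|I\cap[k]|}\,|\det(ZQ)_{I,[k]}|^2,$$
where $Q$ ranges over $n\times k$ matrices with orthonormal columns. Thus $F_n$ is convex. For each $s$, almost surely $F_n'(s)=\operatorname{tr}(P_k\hat P_k)$.

By [BS], for $i\le k$, the eigenvalue $\ell_i/n$ converges in probability to $\rho+y\rho/(\rho-1)$ if $\rho>1+\sqrt y$, and to $(1+\sqrt y)^2$ otherwise. The resulting limit of $F_n$ is differentiable for $s>0$, with derivative
$$k\Big(1-\frac{y\rho}{(\rho-1)(\rho-1+y)}\Big)_+.$$
Convexity places $F_n'(s)$ between its left and right difference quotients, so $F'_n(s)$ converges in probability to this value. It lies in $[0,k]$, so its mean converges too. Now use (1).

For the Gaussian mechanism, apply the same argument to the sum of the top $k$ eigenvalues of $hP_k+G(T)/\sqrt{Td}$. This sum is convex in $h$, with derivative $\operatorname{tr}(P_k\hat P_k)$. By [BN], it converges in probability to $k(h+1/h)$ if $h>1$, and to $2k$ otherwise. ∎

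## 10 Non-Gaussian perturbations: Proof of Theorem 2.6

Translating $N$ changes the function in the hypothesis by a translation and an affine term. We may therefore take $M=0$. Write $G=G(T)$.

**Step 1. Reduction to a covariance.** Let $\varphi(H)=\psi(g_1(H),\dots,g_{d-1}(H))$, where $\psi$ is bounded, Lipschitz and nondecreasing in each coordinate. Such functions $\psi$ approximate the indicators of closed increasing sets. By Strassen's theorem on monotone couplings [KKO], it suffices to prove $\mathbb E\varphi(N)\ge\mathbb E\varphi(G)$.

The density $r$ of $N$ with respect to the law of $G$ is the exponential of a convex function, so it is convex. Its Haar average
$$h(H)=\int_{\mathcal K}r(UHU^*)\,dU$$
is nonnegative, convex and conjugation-invariant, and $\mathbb Eh(G)=1$. Since $\varphi$ and the law of $G$ are invariant,
$$\mathbb E\varphi(N)-\mathbb E\varphi(G)=\operatorname{Cov}\big(\varphi(G),h(G)\big).$$
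A reduction of this kind is used for eigenvalues in [PO].

The functions $h_L(H)=\inf_{H'}\{h(H')+L\|H-H'\|_F\}$ are nonnegative, convex, invariant and Lipschitz, and they increase to $h$ as $L\to\infty$. By dominated convergence, it suffices to show that the covariance is nonnegative when $h$ is convex, invariant and Lipschitz.

**Step 2. Gaussian interpolation.** For $0<\rho<1$, put
$$\varphi_\rho(H)=\mathbb E\,\varphi\big(\rho H+G((1-\rho^2)T)\big).$$
This function is smooth and invariant. The Gaussian covariance identity, as used in [Pi], reads
$$\operatorname{Cov}\big(\varphi(G),h(G)\big)=\frac{2T}\beta\int_0^1\mathbb E\operatorname{tr}\big(\nabla\varphi_\rho(G)\,\nabla h(G)\big)\,\frac{d\rho}\rho. \tag{12}$$
By Lemmas 3.1 and 5.2, if $H$ has simple spectrum and $g_i(H')\ge g_i(H)$ for all $i$, then
$$\varphi_\rho(H')\ge\varphi_\rho(H). \tag{13}$$

**Step 3. The gradient of $h$ widens every gap.** Almost every $H=U\lambda U^*$ has simple spectrum $\lambda\in\mathcal W_d$ and is a point of differentiability of $h$. Invariance implies that $\nabla h(H)$ commutes with $H$. So $\nabla h(H)=UwU^*$ for some $w\in\mathbb R^d$.

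Let $\tilde H$ be obtained from $H$ by exchanging $\lambda_i$ and $\lambda_{i+1}$. By invariance and convexity,
$$0=h(\tilde H)-h(H)\ge-(w_i-w_{i+1})(\lambda_i-\lambda_{i+1}).$$
Hence $w\in\mathcal W_d$. For $\epsilon>0$, every gap of $H+\epsilon\nabla h(H)$ is therefore at least the corresponding gap of $H$.

By (13), the derivative of $\varphi_\rho$ in the direction $\nabla h(H)$ is nonnegative. The integrand in (12) is thus nonnegative, which proves the theorem. ∎
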